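# Fundamental limits on the fast-sampling bias of refined instrumental variable methods for continuous-time system identification in closed loop

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SRIVC estimator and its closed-loop variant CLSRIVC are biased when they use sampled data from a loop with a continuous-time controller. This paper asks how much of that bias can be removed by choosing the reference, and answers the question to first order in the sampling period. We consider stable, strictly proper plants of known orders, strictly proper controllers without imaginary zeros, and white noise held between samples. The reference may be white noise plus any signal whose spectrum stays below a fixed fraction of the Nyquist frequency. We attach a monic polynomial to each bias vector. The biases attainable by SRIVC are exactly those whose polynomial has all its zeros in the closed left half-plane. For CLSRIVC it is the closed right half-plane if the loop has relative degree at least three, and the remaining case is also determined. Consequently, the first-order bias of SRIVC can be designed away if and only if the plant has no zeros in the open right half-plane. At bounded signal-to-noise ratio, half of the coordinates of this bias depend on neither the reference nor the controller.

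## 1. Introduction

An estimator of a continuous-time model must assume something about the input between samples, and the errors caused by a wrong assumption have long been recognized [10]. The simplified refined instrumental variable method for continuous-time systems (SRIVC) [14] has been analyzed in open loop under a correct assumption [7]. Under a continuous-time controller, however, the plant input is not piecewise constant even if the reference is.

For this setting, Pan et al. [8] and González et al. [4] concluded that the closed-loop variant CLSRIVC [3] is not generically consistent, and [4] treats SRIVC as well. They trace the bias to a term that depends on the reference and is nonzero in general. An upper bound on the interpolation error, proportional to the sampling interval, is given in [4], and the remedy proposed there is oversampling. These works give no lower bound on the bias and do not say whether a suitable reference could cancel it.

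The question is natural because the input spectrum is the standard tool for shaping bias [13]. Some constraints that hold for every spectrum are known for the errors of undermodelled least-squares estimates [6, 9]. To our knowledge, the set of biases that an experimenter can produce in the setting of [4] has not been studied.

Let $h$ be the sampling period. We write the bias as $(h/2)\delta+o(h)$ and encode $\delta$ in a monic polynomial $\Pi_\delta$. Zero bias corresponds to the polynomial whose roots are the origin and the poles and zeros of the plant. Under the assumptions listed in the abstract and stated in Section 2, our contributions are the following:

- We determine all attainable $\Pi_\delta$. For SRIVC they are the polynomials with zeros in the closed left half-plane. For CLSRIVC they are those with zeros in the closed right half-plane, except when the loop has relative degree two, where we also find the exact set.
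- We deduce sharp lower bounds. A plant zero in the open right half-plane forces an SRIVC bias of order $h$ for every admissible reference. CLSRIVC has such a floor for every plant when the loop has relative degree at least three.
- For plants with all zeros in the open left half-plane, we show that the SRIVC bias can be made arbitrarily small at any fixed, sufficiently small $h$. The reference that does so depends on the plant and has large power.
- We show that at bounded signal-to-noise ratio the zeros of $\Pi_\delta$ are imaginary for SRIVC, which fixes half of the bias. For white or fixed band-limited references, both estimators have the same first-order bias, given by an orthogonal polynomial.

Sections 2 and 3 describe the loop and the estimators. Section 4 treats references of moderate power, and Section 5 treats reference design. Section 6 compares the theory with simulations reported in [4], and Section 7 concludes.

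## 2. Closed-loop setting

We use Setting 1 of [4]. The plant is $G^*=B^*/A^*$, where

$$A^*(p)=a_n^*p^n+\dots+a_1^*p+1,\qquad B^*(p)=b_m^*p^m+\dots+b_0^*.$$

Its parameter vector is $\theta^*=[a_1^*,\dots,a_n^*,b_0^*,\dots,b_m^*]^\top$, of dimension $d=n+m+1$. The loop equations are $y=G^*u+v$ and $u=C(r-y)$, with $C=F/L$. The reference $r$ and the noise $v$ are constant between the instants $t_k=kh$.

Put $Y=C/(1+G^*C)$ and $T=G^*Y$. The zero-order hold equivalent of a proper $H(p)$ is denoted by $H_{\rm d}$. We regard it as a function of $p$ through $z=e^{ph}$. The sampled data are

$$u(t_k)=Y_{\rm d}[r(t_k)-v(t_k)],\qquad y(t_k)=T_{\rm d}[r(t_k)-v(t_k)]+v(t_k).\tag{1}$$

**Assumption 1.** $A^*$ is Hurwitz and coprime with $B^*$, $n>m$, and $\kappa:=a_n^*b_m^*\ne0$. The model has the same degrees as the plant.

**Assumption 2.** $C$ is strictly proper, $F$ has no imaginary zeros, and $A^*L+B^*F$ is Hurwitz.

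**Assumption 3.** The samples $v(t_k)$ are i.i.d. and independent of $r$. They have zero mean, finite fourth moment, and a variance $\sigma^2\ge0$ that does not depend on $h$.

Fix $x_0\in(0,\pi/2)$. A quasi-stationary reference is *admissible* if its spectral measure on $[-\pi/h,\pi/h]$ has at least $d$ points of support and has the form $\mu_0+\tau\,d\omega$. Here $\tau\ge0$, and $\mu_0$ is supported in $|\omega|\le 2x_0/h$. There is no bound on its power, and it may depend on $h$ and on the plant.

Let $\nu$ and $\rho$ be the relative degrees of $G^*$ and $C$, and let $\ell=\nu+\rho\ge2$. The function

$$\Lambda(p):=\frac{Y(p)}{A^*(p)^2}=\lambda p^{-2n-\rho}\Big(1+\frac{\chi}{p}+O(p^{-2})\Big)\tag{2}$$

has neither poles nor zeros on the imaginary axis. Since $1+G^*C=1+O(p^{-2})$,

$$\chi=\sum(\text{poles of }C)-\sum(\text{zeros of }C)+2\sum(\text{poles of }G^*).$$

**Remark 1.** Strict properness of $C$ cannot simply be dropped. For a constant $k_0$, the biproper controller $k_0/(1-k_0G^*)$ makes $u$ piecewise constant, and then there is no interpolation error.

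## 3. The estimators and their limit points

Let $G_\theta=B/A$ be the model, and put $Y_\theta=C/(1+G_\theta C)$. Both estimators iterate

$$\theta\ \mapsto\ \Big[\sum_{k=1}^N\hat\varphi_f\varphi_f^\top\Big]^{-1}\sum_{k=1}^N\hat\varphi_f\,y_f.\tag{3}$$

Here $y_f=(1/A)_{\rm d}\,y$. The regressor $\varphi_f$ has entries $-(p^j/A)_{\rm d}\,y$ for $1\le j\le n$ and $(p^j/A)_{\rm d}\,u$ for $0\le j\le m$. The instrument $\hat\varphi_f$ is $(\nabla_\theta G_\theta)_{\rm d}\,u$ for SRIVC and $(Y_\theta\nabla_\theta G_\theta)_{\rm d}\,r$ for CLSRIVC.

If the iterations converge and the resulting estimates tend to $\theta$ as $N\to\infty$, then $\mathbb E\{\hat\varphi_f(y-(G_\theta)_{\rm d}u)\}=0$; see [4]. We now write this equation in the frequency domain.

Let $\mathcal P$ be the space of real polynomials $Z=Z_0p^{d-1}+Z_1p^{d-2}+\cdots$ of degree less than $d$. For $\delta\in\mathbb R^d$, let $\delta A$ and $\delta B$ be the corresponding increments of $A$ and $B$, so that $\delta A(0)=0$. Then

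$$\delta^\top\nabla_\theta G_\theta=(A\,\delta B-B\,\delta A)/A^2.$$

For $\theta$ near $\theta^*$, coprimeness makes $\delta\mapsto A\,\delta B-B\,\delta A$ a bijection onto $\mathcal P$. Moreover, $\hat\varphi_f(t_k)$ is independent of $v(t_k)$. By (1), the equation becomes

$$\int\overline{\Psi_\theta[Z](i\omega)}\,D_\theta(i\omega)\,d\mu(\omega)=0\quad\text{for all }Z\in\mathcal P,\qquad D_\theta:=T_{\rm d}-(G_\theta)_{\rm d}Y_{\rm d}.\tag{4}$$

The two estimators differ as follows:

- For SRIVC, $\Psi_\theta[Z]=(Z/A^2)_{\rm d}Y_{\rm d}$, and $\mu$ is the spectral measure of $r-v$.
- For CLSRIVC, $\Psi_\theta[Z]=(ZY_\theta/A^2)_{\rm d}$, and $\mu$ is the spectral measure of $r$.

The noise adds $(\sigma^2h/2\pi)\,d\omega$ to the SRIVC measure. Thus $\mu$ has the admissible form whenever the reference does.

**Definition 1.** A *limit point* is a solution of (4) at which all filters are stable. A vector $\delta$ is an *attainable bias* if, along some sequence $h\to0$, there are admissible references and limit points $\theta_h$ with $2(\theta_h-\theta^*)/h\to\delta$.

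The set of attainable biases is closed, by a diagonal argument.

**Definition 2.** The *bias polynomial* of $\delta$ is

$$\Pi_\delta=\frac{pA^*B^*-(A^*\delta B-B^*\delta A)}{\kappa}=p^d+\Pi_1p^{d-1}+\cdots.\tag{5}$$

The map $\delta\mapsto\Pi_\delta$ is an affine bijection onto the real monic polynomials of degree $d$. We write $\mathcal H_-$ and $\mathcal H_+$ for those with all zeros in the closed left and closed right half-plane, respectively.

## 4. Analysis for references of moderate power

We first describe the integrand of (4) at all frequencies. Let $h\to0$, and suppose that $2(\theta_h-\theta^*)/h\to\delta$ and $Z_h\to Z$ in $\mathcal P$. Put $\Pi=\Pi_\delta$ and

$$R_h=\frac{2D_{\theta_h}}{\kappa h},\qquad \Psi_h=\Psi_{\theta_h}[Z_h],\qquad K_h[Z_h](\omega)=\operatorname{Re}\{\overline{\Psi_h(i\omega)}R_h(i\omega)\}.$$

The function $K_h$ is even in $\omega$, and (4) implies $\int K_h\,d\mu=0$. For $0<\omega\le\pi/h$ we write

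$$x=\omega h/2,\qquad c=\cos x,\qquad s=(2i/h)\sin x,$$

so that $2\omega/\pi\le|s|\le\omega$. The polynomials $\beta_j$, $U_{jl}$ and $V_{jl}$ in $c$ are defined in Lemma 5 of the Appendix. The letter $M$ denotes positive constants independent of $h$ and $\omega$.

**Lemma 1.** *Under Assumptions 1 and 2, the following statements hold.*

1. *$R_h\to\Lambda\Pi$ and $\Psi_h\to\Lambda Z$, uniformly on compact subsets of a strip around the imaginary axis.*
2. *For some $\Omega$, uniformly in $\Omega\le\omega\le\pi/h$,*
$$K_h=\lambda^2|s|^{-2\ell}\big\{(Z_0+o(1))\,w(x)\,|s|\sin x+Q_Z(x)+o(1)+O(|s|^{-1})\big\}.\tag{6}$$
*Here $Q_Z$ is smooth on $[0,\pi/2]$, and $Q_Z(0)=Z_0\Pi_1-Z_1$. On $[0,\pi/2)$, we have $w<0$ for SRIVC and $w>0$ for CLSRIVC with $\ell\ge3$. For CLSRIVC with $\ell=2$, we have $w=0$ and*
$$Q_Z(x)=Z_0\Big(\Pi_1\cos^2x-\frac{\chi}{3}\sin^2x\Big)-Z_1\frac{1+2\cos^2x}{3}.\tag{7}$$

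*Proof of Statement 1.* For strictly proper $H$, the aliasing formula [1] reads

$$H_{\rm d}=\frac{1-e^{-ph}}{h}\sum_{k\in\mathbb Z}\frac{H(p+2\pi ik/h)}{p+2\pi ik/h}.\tag{8}$$

We apply it only to stable transfer functions whose coefficients converge, so all estimates are uniform in $h$. On compact subsets of a pole-free strip, the terms with $k\neq0$ sum to $O(h^2)$. Hence

$$H_{\rm d}=(1-ph/2)H+O(h^2).\tag{9}$$

Write $G_{\theta_h}=G^*+(h/2)\Gamma_h$. Then $\Gamma_h$ has relative degree at least $\nu$ and tends to $pG^*-\kappa\Pi/A^{*2}$. Also

$$\kappa R_h=\frac2h\,(T_{\rm d}-G^*_{\rm d}Y_{\rm d})-(\Gamma_h)_{\rm d}Y_{\rm d}.\tag{10}$$

By (9), the first term tends to $pG^*Y$. Both limits follow. $\square$

*Proof of Statement 2.* Let $H=\sum_{j\ge1}H^{[j]}p^{-j}$ be the expansion at infinity, with $|H^{[j]}|\le M^j$. For $\omega$ above a fixed $\Omega$, substitution into (8) gives the geometrically convergent series

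$$H_{\rm d}(i\omega)=e^{-ix}\sum_{j\ge1}H^{[j]}\beta_j\,s^{-j}.\tag{11}$$

Put $\gamma_{jl}=U_{jl}+e^{-ix}V_{jl}$. Lemma 5 gives $|\gamma_{jl}|\le1$ and

$$\beta_{j+l}-e^{-ix}\beta_j\beta_l=i\gamma_{jl}\sin x=(hs/2)\gamma_{jl}.$$

Therefore

$$\frac2h\,(T_{\rm d}-G^*_{\rm d}Y_{\rm d})=e^{-ix}\sum_{j,l}G^{*[j]}Y^{[l]}\gamma_{jl}\,s^{1-j-l}.$$

Together with (10) and (11), this yields

$$R_h=\lambda e^{-ix}s^{-\ell}\{\gamma_{\nu\rho}s+\alpha(x)+o(1)+O(|s|^{-1})\},$$

$$\Psi_h=\lambda e^{-ix}s^{-\ell}\{(Z_0+o(1))\psi(x)+(\zeta(x)+o(1))s^{-1}+O(|s|^{-2})\}.$$

Here $\psi=e^{-ix}\beta_\nu\beta_\rho$ for SRIVC and $\psi=\beta_\ell$ for CLSRIVC. The functions $\alpha$ and $\zeta$ are smooth, and the $o(1)$ added to $Z_0$ is real.

At $x=0$ all $\beta_j$ and $\gamma_{jl}$ equal one, so the coefficients reduce to those of $\Lambda\Pi$ and $\Lambda Z$. By (2), $\alpha(0)=\Pi_1+\chi$ and $\zeta(0)=Z_1+\chi Z_0$. Since $s=i|s|$, multiplication gives (6) with

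$$w\sin x=\operatorname{Re}(i\bar\psi\gamma_{\nu\rho}),\qquad Q_Z=\operatorname{Re}(Z_0\bar\psi\alpha-\bar\zeta\gamma_{\nu\rho}).$$

Thus $w=-\beta_\nu\beta_\rho U_{\nu\rho}$ for SRIVC, and $w=\beta_\ell V_{\nu\rho}$ for CLSRIVC. The signs follow from Lemma 5.

For CLSRIVC with $\ell=2$, we have $\psi=c$, $\gamma_{11}=1$ and $\zeta=\beta_3(Z_1+\chi Z_0)$. The function $\alpha$ is a real linear combination of $\gamma_{12}=\gamma_{21}$ and $e^{-ix}$, and both have real part $c$. Hence $\operatorname{Re}\alpha=c(\Pi_1+\chi)$, which gives (7). $\square$

By (6), $|K_h|\le M\omega^{1-2\ell}$ for $\omega\ge\Omega$. Dominated convergence then gives

$$\int_{-\pi/h}^{\pi/h}K_h\,d\omega\ \to\ \int_{\mathbb R}|\Lambda|^2\operatorname{Re}(\bar Z\Pi)\,d\omega.\tag{12}$$

The next lemma tests (4) against a modified factor of $\Pi$. This is the classical device for locating the zeros of orthogonal polynomials [12]. A correction is needed here, because a reference could put arbitrarily large power near an imaginary zero of $\Pi$.

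**Lemma 2.** *In the setting of Lemma 1, let $\eta\in\{1,-1\}$ and $\varepsilon\in(0,1)$. Suppose that $\Pi$ has a zero with $\eta\operatorname{Re}p<0$. Let $P=p^e+P_1p^{e-1}+\cdots$ be the factor of $\Pi$ containing all such zeros, so that $\eta P_1>0$. Then there are $Z_h\to Z$ with the following properties.*

1. *$Z_0=1$ and $Z_1=\Pi_1-(1-\varepsilon')P_1$, where $0\le\varepsilon'<\varepsilon$. In particular, $\eta Q_Z(0)>0$.*
2. *For each fixed $\Omega$ and all small $h$, $\eta K_h[Z_h]\ge0$ on $[-\Omega,\Omega]$, with equality at no more than $d-1$ points.*
3. *The limit in (12) is nonzero and has sign $\eta$.*

*Proof.* Let $\tilde P=P_1p^{e-1}+P_3p^{e-3}+\cdots$ be the part of $P$ whose parity is opposite to that of $e$. Define the monic polynomials

$$g=(1-\varepsilon)\tilde P/P_1+\varepsilon P'/e,\qquad Z=g\,\Pi/P.$$

Statement 1 holds with $\varepsilon'=\varepsilon(e-1)/e$. On the imaginary axis, $\operatorname{Re}(\tilde P/P)=|\tilde P/P|^2$. Also, $\operatorname{Re}(P'/P)$ is a sum of terms $\operatorname{Re}(i\omega-z)^{-1}$ over the zeros $z$ of $P$, each of sign $\eta$. Hence $\eta\operatorname{Re}(g/P)>0$ on the axis. Since $\operatorname{Re}(\bar Z\Pi)=|\Pi|^2\operatorname{Re}(g/P)$, Statement 3 holds for any $Z_h\to Z$.

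Let $\Pi^0$ be the monic factor of $\Pi$ containing its imaginary zeros, and let $d_0\le d-1$ be its degree. It divides $Z$. By Lemma 1 and Hurwitz's theorem, $R_h$ has exactly $d_0$ zeros in small fixed discs around the zeros of $\Pi^0$. They form a real monic polynomial $\Pi_h^0\to\Pi^0$.

For $f$ analytic on these discs, let $I_hf$ be its Hermite interpolant of degree less than $d_0$ at the zeros of $\Pi_h^0$. Define $I_0$ in the same way from $\Pi^0$. By Hermite's contour formula, the interpolant is continuous in $f$ and in the nodes.

On real polynomials $X$ of degree less than $d_0$, the map $X\mapsto I_h\Psi_{\theta_h}[X]$ therefore tends to $X\mapsto I_0(\Lambda X)$. This limit is invertible, because $\Lambda$ does not vanish at the nodes. Moreover, $I_h\Psi_{\theta_h}[Z]\to I_0(\Lambda Z)=0$. Hence there are $X_h\to0$ such that, with $Z_h=Z+X_h$, the function $\Psi_h$ is divisible by $\Pi_h^0$.

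By the maximum principle in the discs, $R_h/\Pi_h^0$ and $\Psi_h/\Pi_h^0$ converge uniformly on $[-i\Omega,i\Omega]$. So $K_h$ equals $|\Pi_h^0|^2$ times a function that converges uniformly to $|\Lambda\Pi/\Pi^0|^2\operatorname{Re}(g/P)$. This limit has strict sign $\eta$, which proves Statement 2. $\square$

**Theorem 1.** *Suppose that Assumptions 1 to 3 hold.*

1. *Let $\sigma^2>0$. Let $\theta_h$ be SRIVC limit points for references of arbitrary spectrum and of power $o(h^{1-\ell})$, and suppose that $2(\theta_h-\theta^*)/h\to\delta$. Then all zeros of $\Pi_\delta$ are imaginary. The same holds for CLSRIVC if the references also contain a white component of fixed positive variance.*
2. *Let the reference have a fixed, compactly supported spectral measure $\mu_\infty$ with at least $d$ points of support. Alternatively, let it be white, and put $d\mu_\infty=d\omega$. For small $h$, each estimator has a unique limit point $\theta_h$ in a fixed neighbourhood of $\theta^*$, and $\theta_h=\theta^*+(h/2)\delta+o(h)$. The vector $\delta$ is the same for both estimators. The polynomial $\Pi_\delta$ is the monic polynomial of degree $d$ orthogonal to $\mathcal P$ on the imaginary axis with respect to $|\Lambda|^2d\mu_\infty$, and its zeros are imaginary.*

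*Proof of Statement 1.* Suppose that $\Pi_\delta$ has a zero with $\eta\operatorname{Re}p<0$, and take $Z_h$ from Lemma 2. Note that $|s|\sin x=h|s|^2/2$ and $|Q_Z(x)-Q_Z(0)|\le M\sin x$. For large $\Omega$ and small $h$, (6) gives

$$\eta K_h\ge\lambda^2|s|^{-2\ell}\big(\eta Q_Z(0)/2-Mh|s|^2\big),\qquad\Omega\le\omega\le\pi/h.$$

The right side is negative only where $|s|^2$ exceeds a fixed multiple of $1/h$. With Lemma 2, it follows that $\eta K_h\ge-Mh^\ell$ at every frequency.

The white part of $\mu$ contributes at least a positive multiple of $h$ to $\eta\int K_h\,d\mu$, by (12). The remaining part contributes at least $-Mh^\ell\,o(h^{1-\ell})=-o(h)$. This contradicts (4). $\square$

*Proof of Statement 2.* In the white case, rescale $\mu$ to $d\omega$. In the other case, $\mu=\mu_\infty+O(h)\,d\omega$. Let $\mathcal F_h(\theta)$ be the left side of (4), viewed as a functional on $\mathcal P$.

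Differentiation in $\theta$ commutes with discretization and does not lower relative degrees. By (9) and (11), the integrand and its $\theta$-derivatives converge locally uniformly and are $O(\omega^{-2\ell})$. Thus $\mathcal F_h$ converges in $C^1$ near $\theta^*$. The limit vanishes at $\theta^*$, and its derivative there is

$$\delta\mapsto-\int\bar Z\,(A^*\delta B-B^*\delta A)\,|\Lambda|^2d\mu_\infty,$$

which is nonsingular. Lemma 1 and (12) give $\mathcal F_h(\theta^*)=O(h)$. So $\mathcal F_h$ has a locally unique zero $\theta_h=\theta^*+O(h)$.

By Lemma 1 and (12) again, every cluster point $\delta$ of $2(\theta_h-\theta^*)/h$ satisfies $\int\bar Z\,\Pi_\delta|\Lambda|^2d\mu_\infty=0$ for all $Z\in\mathcal P$. This determines $\delta$. As a function of $\omega$, $i^{-d}\Pi_\delta(i\omega)$ is an orthogonal polynomial on the real line, so its zeros are real [12]. $\square$

A real polynomial with only imaginary zeros is even or odd. This gives the following consequence of (5).

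**Corollary 1.** *In either statement of Theorem 1, the coefficients of $p^{d-1},p^{d-3},\dots$ in $A^*\delta B-B^*\delta A$ equal those in $pA^*B^*$. These $\lceil d/2\rceil$ independent linear equations involve neither the reference nor the controller. The first of them is*

$$\frac{\delta b_m}{b_m^*}-\frac{\delta a_n}{a_n^*}=-\sum(\text{poles of }G^*)-\sum(\text{zeros of }G^*).$$

*If $n-m$ is even, the last is $\delta b_0=0$, so the static gain has no first-order bias.*

## 5. Analysis under reference design

We now allow all admissible references. Two lemmas construct the experiments. The first solves (4), and the second shows that the iterations find the solution.

**Lemma 3.** *Suppose that Assumptions 1 to 3 hold. Fix $\delta$ and $\eta\in\{1,-1\}$, and put $\Pi=\Pi_\delta$. Assume one of the following:*

- *all zeros of $\Pi$ satisfy $\eta\operatorname{Re}p<0$, and $\mathcal V=\mathcal P$;*
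- *$\Pi(0)=0$, all zeros of $\Pi/p$ satisfy $\eta\operatorname{Re}p<0$, and $\mathcal V=\{Z\in\mathcal P:Z(0)=0\}$.*

*Assume also that either $\eta w(x_0)<0$, or $w=0$ and $\eta\Pi_1<\eta(\chi/3)\tan^2x_0$.*

*Then there are fixed frequencies $\omega_1,\dots,\omega_J>0$, with $2J\ge d$, that have the following property. For every small $h$, some multisine with these frequencies and the frequency $2x_0/h$ satisfies the equation in (4) at $\theta^*+(h/2)\delta$ for all $Z\in\mathcal V$. The powers at the $\omega_j$ tend to positive limits. If $w\ne0$, the power of the last tone is $O(h^{1-2\ell})$.*

*Proof.* By Lemma 1, the functional $Z\mapsto K_h[Z](\omega)$ tends, for fixed $\omega>0$, to

$$\mathcal L_\omega(Z)=|\Lambda(i\omega)|^2\operatorname{Re}\{\overline{Z(i\omega)}\,\Pi(i\omega)\}.$$

After a positive rescaling, $Z\mapsto K_h[Z](2x_0/h)$ tends to a functional $\mathcal L_\infty$. If $w\ne0$, the scale factor is of order $h^{1-2\ell}$ and $\mathcal L_\infty(Z)=-\eta Z_0$. If $w=0$, then $\mathcal L_\infty(Z)=Q_Z(x_0)$.

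We claim that the convex cone generated by these functionals is the whole dual space of $\mathcal V$. Otherwise, some nonzero $Z\in\mathcal V$ satisfies $\eta\mathcal L_\omega(Z)\ge0$ for all $\omega\in(0,\infty]$.

The function $f=Z/\Pi$ is then analytic in $\eta\operatorname{Re}p\ge0$, vanishes at infinity, and satisfies $\eta\operatorname{Re}f\ge0$ on the axis. Contour integration gives

$$Z_0=\frac\eta\pi\int_{\mathbb R}\operatorname{Re}f(i\omega)\,d\omega>0.$$

The inequality is strict because $\operatorname{Re}f\equiv0$ would force $f=0$. If $w\ne0$, this contradicts $\eta\mathcal L_\infty(Z)\ge0$.

If $w=0$, the minimum principle shows that $f$, and hence $Z$, has no zero with $\eta\operatorname{Re}p>0$. So $\eta Z_1\ge0$. Then (7) and the hypothesis give $\eta Q_Z(x_0)<0$, again a contradiction.

Finitely many of the functionals therefore generate the dual space as a cone. Include $\mathcal L_\infty$ among them, and add frequencies until $2J\ge d$. The negative of their sum lies in the cone, so there are strictly positive weights with

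$$m_1\mathcal L_{\omega_1}+\dots+m_J\mathcal L_{\omega_J}+m_\infty\mathcal L_\infty=0.$$

The linear map from weights to functionals is onto. The required equation is a vanishing perturbation of this one, since the noise contributes $O(h)$ by (12). It therefore has solutions that tend to these weights. $\square$

**Lemma 4.** *Suppose that Assumptions 1 to 3 hold. Consider references made of the following parts:*

- *tones at fixed frequencies $\omega_1,\dots,\omega_J>0$, with $2J\ge d$, whose powers tend to positive limits;*
- *a tone at $2x_0/h$ of power $O(h^{1-2\ell})$;*
- *for SRIVC only, a constant $\bar r$.*

*There is a closed ball $\mathcal B$ centred at $\theta^*$ such that, for all small $h$ and every $\bar r$, there is exactly one limit point in $\mathcal B$. Almost surely, for large $N$, the iterations (3) started in $\mathcal B$ converge, and the resulting estimates tend to that point as $N\to\infty$.*

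*Proof.* For $\bar r=0$, put

$$\mathbf M_h(\theta)=\mathbb E\{\hat\varphi_f\varphi_f^\top\},\qquad \mathbf f_h(\theta)=\mathbb E\{\hat\varphi_f(y_f-\varphi_f^\top\theta^*)\}.$$

At the frequency $2x_0/h$, the gains from $r$ to $\hat\varphi_f$, $\varphi_f$ and $y_f$ are $O(h^\ell)$, by (11). So the last tone contributes $O(h)$ to both expectations.

The noise part of $\hat\varphi_f$ has variance $O(h)$, and those of $\varphi_f$ and $y_f$ have bounded variance. So the noise contributes $O(h^{1/2})$. The same bounds hold for the $\theta$-derivatives.

For the fixed tones, we use (9) and $A^*T=B^*Y$. Near $\theta^*$, it follows that $\mathbf f_h\to0$ and $\mathbf M_h\to\mathbf M_0$ in $C^1$. The matrix $\mathbf M_0(\theta^*)$ is a positive definite Gram matrix, since a nonzero $Z\in\mathcal P$ cannot vanish at $2J\ge d$ points. Choose $\mathcal B$ so that the symmetric part of $\mathbf M_0$ is positive definite on it.

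Let $\mathbf e$ be the coordinate vector of $b_0$. For SRIVC, the constant adds $\bar rY(0)\mathbf e$ to both $\hat\varphi_f$ and $\varphi_f$, and it adds nothing to $y_f-\varphi_f^\top\theta^*$. As $N\to\infty$, the map (3) thus becomes

$$\Theta_h(\theta)=\theta^*+\big[\mathbf M_h(\theta)+\bar r^2Y(0)^2\mathbf e\mathbf e^\top\big]^{-1}\mathbf f_h(\theta).\tag{13}$$

The inverse is bounded uniformly in $\bar r$. So $\Theta_h$ tends in $C^1(\mathcal B)$ to the constant map $\theta^*$, uniformly in $\bar r$. For small $h$, it maps $\mathcal B$ into its interior and has Lipschitz constant below $1/2$.

For fixed $h$, the filters and their $\theta$-derivatives form a uniformly stable family on $\mathcal B$. The sample moments of such a family converge uniformly, almost surely, under Assumption 3 [5, Theorem 2B.1]. Hence (3) tends to $\Theta_h$ in $C^1(\mathcal B)$, and the contraction principle proves the claim. $\square$

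We can now state the main result.

**Theorem 2.** *Suppose that Assumptions 1 to 3 hold, and let $\delta\in\mathbb R^d$.*

1. *For SRIVC, $\delta$ is attainable if and only if $\Pi_\delta\in\mathcal H_-$.*
2. *For CLSRIVC with $\ell\ge3$, $\delta$ is attainable if and only if $\Pi_\delta\in\mathcal H_+$.*
3. *For CLSRIVC with $\ell=2$, $\delta$ is attainable if and only if $\Pi_\delta\in\mathcal H_-\cup\mathcal H_+$ and $\Pi_1$ lies in the closed interval with end points $0$ and $(\chi/3)\tan^2x_0$.*

*In Statements 1 and 2, suppose that $\delta$ is attainable and that $\Pi_\delta$ has no imaginary zeros. Then, for every small $h$, there is a multisine reference for which the estimator converges to exactly $\theta^*+(h/2)\delta$, in the sense of Lemma 4.*

*Proof of necessity.* Let $\delta$ be attainable, and suppose that $\Pi_\delta$ has a zero with $\eta\operatorname{Re}p<0$. Take $Z_h$ from Lemma 2. We first observe that the inequality

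$$\eta K_h>0\quad\text{on }[\Omega,2x_0/h]\tag{14}$$

cannot hold for a fixed $\Omega$ and all small $h$. If it did, Lemma 2 would give $\eta K_h\ge0$ on the whole band $|\omega|\le2x_0/h$, with at most $d-1$ zeros. The integral of $\eta K_h$ over $[-\pi/h,\pi/h]$ would also be positive. Then $\eta\int K_h\,d\mu>0$ for every admissible $\mu$, contrary to (4).

Suppose that $\eta w>0$, so that $\eta w\ge w_0>0$ on $[0,x_0]$. The expression in braces in (6), multiplied by $\eta$, is at least

$$\eta Q_Z(0)+(w_0|s|/2-M)\sin x-o(1)-M/|s|.$$

This is positive for large $\Omega$ and small $h$, so (14) holds, which is impossible. Taking $\eta=-1$ for SRIVC and $\eta=1$ for CLSRIVC with $\ell\ge3$ proves necessity in Statements 1 and 2.

For Statement 3, put $t(x)=\sin^2x/(1+2\cos^2x)$. This function is increasing, with $0<t(x_0)<1$. By (7) and Lemma 2,

$$Q_Z(x)=\beta_3\,[(1-\varepsilon')P_1-(\Pi_1+\chi)\,t(x)].$$

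If $\eta P_1>\eta(\Pi_1+\chi)t(x_0)$, then $\eta Q_Z>0$ on $[0,x_0]$ for small $\varepsilon$, and (14) holds. Therefore

$$0<\eta P_1\le\eta(\Pi_1+\chi)\,t(x_0).$$

This is possible for only one sign $\eta$. So all zeros lie in one closed half-plane, and $P_1=\Pi_1$. Since $t/(1-t)=(\tan^2x)/3$, the inequality becomes

$$0<\eta\Pi_1\le\eta(\chi/3)\tan^2x_0.$$

If instead all zeros are imaginary, then $\Pi_1=0$, and the condition of Statement 3 holds. $\square$

*Proof of sufficiency.* Apply Lemma 3 with $\mathcal V=\mathcal P$. Take $\eta=1$ in Statement 1, $\eta=-1$ in Statement 2, and $\eta=\operatorname{sign}\chi$ in Statement 3 when $\chi\ne0$. In each case the lemma covers a dense subset of the claimed set, and the attainable set is closed. Lemma 4 gives the final assertion of the theorem.

If $\chi=0$ in Statement 3, the claimed set consists of the polynomials with only imaginary zeros. Those with simple zeros $i\omega_1,\dots,i\omega_d$ are dense in it. Each is attained by Statement 2 of Theorem 1, with $\mu_\infty$ supported on $\omega_1,\dots,\omega_d$. $\square$

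**Remark 2.** The lower bounds below hold for every limit point, and hence for any limit of the estimator. In Statement 3, attainability is proved only in the sense of Definition 1. We do not claim that the iterations converge for those designs.

### 5.1 Limits on the removal of the bias

**Corollary 2.** *Under Assumptions 1 to 3, let $\mathcal E(h)$ be the infimum of $\|\theta-\theta^*\|$ over all admissible references and their limit points. As $h\to0$, the ratio $2\mathcal E(h)/h$ tends to the least norm of an attainable bias. This limit is zero in exactly the following cases:*

- *for SRIVC, when $G^*$ has no zeros in the open right half-plane;*
- *for CLSRIVC, when $\ell=2$, $G^*$ has no zeros in the open right half-plane, and*
$$-\sum(\text{poles of }G^*)-\sum(\text{zeros of }G^*)\le(\chi/3)\tan^2x_0.$$

*Proof.* The lower bound follows from Definition 1 by compactness. The upper bound holds because the constructions above attain a dense set of biases along all $h\to0$. Finally, $\delta=0$ corresponds to $pA^*B^*/\kappa$, which always has a zero in the open left half-plane. Theorem 2 then gives both cases. $\square$

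The floor can be made explicit for a real non-minimum-phase zero.

**Corollary 3.** *Under Assumptions 1 to 3, suppose that the largest real zero $z$ of $B^*$ is positive and simple. For every attainable SRIVC bias, the estimated zero is $z+(h/2)\delta z+o(h)$, where*

$$\delta z\ge\frac{\kappa\,z^d}{A^*(z)B^{*\prime}(z)}>0.$$

*The bound is sharp.*

*Proof.* By (5),

$$\delta z=-\frac{\delta B(z)}{B^{*\prime}(z)}=\frac{\kappa\,\Pi_\delta(z)}{A^*(z)B^{*\prime}(z)}.$$

Both $a_n^*/A^*(z)$ and $b_m^*/B^{*\prime}(z)$ are positive. Every $\Pi\in\mathcal H_-$ satisfies $\Pi(z)\ge z^d$, with equality for $\Pi=p^d$. $\square$

Thus SRIVC overestimates this zero to first order, whichever admissible reference is used. Since a slow right half-plane zero limits the achievable bandwidth, the error is on the optimistic side.

### 5.2 Minimum-phase plants at a fixed sampling period

For minimum-phase plants, the whole SRIVC bias can be made small, including the terms of higher order in $h$.

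**Theorem 3.** *Suppose that Assumptions 1 to 3 hold and that all zeros of $B^*$ lie in the open left half-plane. For every sufficiently small $h$, there is a multisine $r_0$ with the following property. With the reference $r_0+\bar r$, SRIVC converges in the sense of Lemma 4 to a point $\bar\theta$ that satisfies $\|\bar\theta-\theta^*\|=O(\bar r^{-2})$ as the constant $\bar r$ tends to infinity.*

*Proof.* Obtain $r_0$ from the second alternative of Lemma 3, with $\delta=0$ and $\eta=1$. Then $\mathbf f_h(\theta^*)$ is orthogonal to every direction with $\delta b_0=0$, because $(A^*\delta B-B^*\delta A)(0)=\delta b_0$. So $\mathbf f_h(\theta^*)=f_0\mathbf e$ for some scalar $f_0$. With $\mathbf M=\mathbf M_h(\theta^*)$, (13) gives

$$\Theta_h(\theta^*)-\theta^*=\frac{f_0\,\mathbf M^{-1}\mathbf e}{1+\bar r^2Y(0)^2\,\mathbf e^\top\mathbf M^{-1}\mathbf e}.$$

Here $Y(0)\ne0$. Also $\mathbf e^\top\mathbf M^{-1}\mathbf e>0$, since the symmetric part of $\mathbf M$ is positive definite. The right side is therefore $O(\bar r^{-2})$. The contraction property gives $\|\bar\theta-\theta^*\|\le2\|\Theta_h(\theta^*)-\theta^*\|$. $\square$

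**Remark 3.** These designs depend on the plant and use a high-frequency tone of large amplitude. They establish where the limits lie and are not proposed as practical experiments. When $\sigma^2>0$, Theorem 1 shows that removing the first-order SRIVC bias requires a reference power of at least order $h^{1-\ell}$.

## 6. Numerical example

We ran no new simulations. Instead, we compare Theorem 1 with the Monte Carlo means in Table 1 of [4]. That experiment uses $h=0.02$, a white reference, and

$$G^*(p)=\frac{-0.25p+0.5}{0.5p^2+0.707p+1},\qquad C(p)=1.896\cdot10^{-4}+\frac{0.7278}{p}.$$

We neglect the small proportional gain so that Assumption 2 holds. The comparison is therefore an illustration only.

Here $d=4$ and $\Lambda=0.7278/S$, where $S=A^*(pA^*+0.7278B^*)$ is Hurwitz of degree five. For $j=0,2$,

$$\int\frac{(i\omega)^j\operatorname{Re}S}{|S|^2}\,d\omega=\operatorname{Re}\int\frac{(i\omega)^j}{S}\,d\omega=0.$$

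Odd powers are orthogonal to $\operatorname{Re}S$ by symmetry. So the orthogonal polynomial is the normalized even part of $S$:

$$\Pi_\delta=p^4+2.0754\,p^2+0.5147.$$

Solving (5) gives $\delta=[-0.271,\ -0.345,\ 0.064,\ 0.319]^\top$.

| | $a_1$ | $a_2$ | $b_0$ | $b_1$ |
|---|---|---|---|---|
| True value | 0.7070 | 0.5000 | 0.5000 | −0.2500 |
| $\theta^*+(h/2)\delta$ | 0.7043 | 0.4965 | 0.5006 | −0.2468 |
| SRIVC, from [4] | 0.7044 | 0.4966 | 0.5008 | −0.2469 |
| CLSRIVC, from [4] | 0.7044 | 0.4965 | 0.5008 | −0.2469 |

The prediction agrees with both reported rows to within $2\cdot10^{-4}$. Theorem 1 also accounts for the near equality of those rows.

The plant has a zero at $2$. To first order, the white reference moves it to $2+1.41h$. By Corollary 3, the best admissible reference for SRIVC still moves it to $2+0.91h$. Reference design can thus remove only about 36% of this error.

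## 7. Conclusions

For strictly proper plants and controllers satisfying Assumptions 1 and 2, we have determined the first-order biases that admissible references can produce in SRIVC and CLSRIVC. The two estimators agree to first order for white and fixed band-limited references. At high frequencies their instruments act with opposite signs when the loop has relative degree at least three, and this leads to opposite half-planes. Zeros in the open right half-plane are the only obstruction to removing the first-order bias of SRIVC. The characterization does not cover slow sampling, biproper controllers, or references with arbitrary spectra up to the Nyquist frequency.

## Appendix

The functions $\beta_j$ below are normalized Euler–Frobenius polynomials, which describe the limiting zeros of sampled systems [2]. Their connection with the peaks of permutations is classical; see, for example, [11]. We prove the form that we need, together with a product relation.

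**Lemma 5.** *For $j\ge1$ and $0<x\le\pi/2$, let $c=\cos x$ and*

$$\beta_j=\sum_{k\in\mathbb Z}\Big(\frac{\sin x}{x+\pi k}\Big)^{j+1}.$$

*Then $\beta_j$ is a polynomial in $c$ with nonnegative coefficients that sum to one. For all $j,l\ge1$, there are polynomials $U_{jl}$ and $V_{jl}$ in $c$ with nonnegative coefficients, which together sum to one, such that*

$$\beta_j\beta_l=U_{jl}+cV_{jl},\qquad\beta_{j+l}=cU_{jl}+V_{jl}.$$

*The polynomial $U_{jl}$ is never zero, and $V_{jl}=0$ only for $j=l=1$. In particular, $\beta_1=1$, $\beta_2=c$, $\beta_3=(1+2c^2)/3$, $U_{12}=U_{21}=2c/3$ and $V_{12}=V_{21}=1/3$.*

*Proof.* Put $\beta_0=c$. The partial fraction expansion of the cotangent gives

$$f(t):=\sum_{j\ge0}\beta_jt^j=\sin x\,\cot(x-t\sin x).$$

Since $f'=\sin^2x+f^2$, we obtain $\beta_1=1$ and

$$(j+1)\beta_{j+1}=\sum_{l=0}^j\beta_l\beta_{j-l},\qquad j\ge1.\tag{15}$$

Consider $j$ independent uniform random variables. Call an interior entry a *peak* if it exceeds both of its neighbours, and put

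$$\xi_j=j-1-2\,(\text{number of peaks})\ge0.$$

In a sequence of length $j+1$, condition on the position of the maximum. If the maximum is at an end, then $\xi_{j+1}$ is one plus the value of $\xi$ for the other entries. Otherwise, $\xi_{j+1}$ is the sum of the values for the two blocks on either side, whose relative orders are independent. Thus $\mathbb E\,c^{\xi_j}$ satisfies (15) with the same initial value, and so $\beta_j=\mathbb E\,c^{\xi_j}$.

Now split a sequence of length $j+l$ into blocks of lengths $j$ and $l$, with independent values $\xi'$ and $\xi''$. Let $\iota=1$ if position $j$ or $j+1$ is a peak of the whole sequence, and let $\iota=0$ otherwise. Adjacent positions cannot both be peaks, so

$$\xi_{j+l}=\xi'+\xi''+1-2\iota.$$

Both identities follow by taking

$$U_{jl}=\mathbb E\{c^{\xi'+\xi''}\mathbf 1_{\iota=0}\},\qquad V_{jl}=\mathbb E\{c^{\xi_{j+l}}\mathbf 1_{\iota=1}\}.$$

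An increasing sequence has $\iota=0$, and $\iota=1$ has positive probability exactly when $j+l\ge3$. The listed values follow by enumeration. $\square$
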